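\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rae}{\R_{\rm an,exp}}
\newcommand{\eoe}{\hfill$\Diamond$}

\begin{document}

\title{Splitting tame statistical models into finitely many domains of robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
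An estimator that is not qualitatively robust in Hampel's sense may still be robust on a w-set, that is, a set of distributions on which weak convergence entails convergence of suitable moments. We study this property for all \emph{tame} models on $\R^p$. These are the parametric families built from algebraic operations, exponentials, logarithms and restricted analytic functions, with latent variables and normalizing integrals allowed. We show that a tame model with $d$ parameters splits into at most $d+1$ pieces, each of which is a w-set for all nondecreasing gauge functions of the norm that the model integrates. The pieces do not depend on the gauge functions, and the number $d+1$ is optimal. For a univariate model contained in an Orlicz heart, the empirical estimator of every law-invariant convex risk measure on that heart is robust on each piece. A corresponding splitting exists for maximum likelihood estimators if the densities are given by such integrals and satisfy a Wald-type integrability condition. The proofs rest on two further results. Parametric integrals of nonnegative functions definable in $\Rae$ are definable up to a factor $1+\eps$, and the weak closure of a tame model is tame.
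\end{abstract}

\section{Introduction and problem statement}\label{sec:intro}

Qualitative robustness \cite{Hampel} requires the law of an estimator to depend continuously on the law of the data, uniformly in the sample size. Sample means, many maximum likelihood estimators and empirical convex risk measures fail this requirement. Z\"ahle \cite{Zaehle} and Kr\"atschmer, Schied and Z\"ahle \cite{KSZ}, building on \cite{KSZ14}, showed that such estimators do meet it on suitable sets of distributions. To use their theory one has to find these sets in the model at hand. In \cite{KSZ} this question is studied for a few parametric families and for images of Fr\'echet classes. The present paper gives a general answer for parametric models that are specified by formulas and integrals.

Let $\cM_1$ be the set of Borel probability measures on $\R^p$, with the weak topology, and put $\pr^\mu:=\mu^{\otimes\N}$. For each $n$ let $\widehat T_n$ be a measurable function of the first $n$ observations with values in a complete separable metric space $\Sigma$. We write $\pi$ for the Prohorov metric on the laws on $\Sigma$.

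\begin{definition}[\cite{KSZ}]\label{def:robust}
Let $\mu\in M\subseteq\cM_1$. The sequence $(\widehat T_n)$ is \emph{$M$-robust at $\mu$} if
\[
\sup_{n\in\N}\pi\big(\pr^\nu\circ\widehat T_n^{-1},\pr^\mu\circ\widehat T_n^{-1}\big)\longrightarrow0\qquad\text{as $\nu\to\mu$ weakly within $M$}.
\]
It is \emph{robust on $M$} if this holds at every $\mu\in M$.
\end{definition}

A \emph{gauge function} is a continuous function $\R^p\to[0,\infty)$. For a sequence $(\psi_k)$ of gauge functions, $\cM_1^{(\psi_k)}$ is the set of laws that integrate every $\psi_k$. In this set, \emph{$(\psi_k)$-weak convergence} means weak convergence together with convergence of the integrals of all $\psi_k$. A subset on which weak convergence already implies $(\psi_k)$-weak convergence is a \emph{w-set}. For a single gauge function $\psi$ we write $\cM_1^\psi$. We use the following two criteria from \cite[Theorems 2.3 and 2.6]{KSZ}.
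\begin{itemize}
\item[(I)] A set $M\subseteq\cM_1^{(\psi_k)}$ is a w-set if each of its points has a neighborhood $N$ in $M$ such that $\sup_{\nu\in N}\int\psi_k\eins_{\{\psi_k\ge a\}}\,d\nu\to0$ as $a\to\infty$, for every $k$.
\item[(II)] If $T:\cM_1^{(\psi_k)}\to\Sigma$ is $(\psi_k)$-weakly continuous, then the plug-in estimators $\widehat T_n=T(\frac1n\sum_{i=1}^n\delta_{x_i})$ are robust on every w-set in $\cM_1^{(\psi_k)}$.
\end{itemize}

It is usually easy to see whether a model is contained in $\cM_1^{(\psi_k)}$, and one would like this to be all that has to be checked. Proposition 3.2 of \cite{KSZ} asserts as much for sequences like $\psi_k(x)=|x|^k$ (all numbers refer to the arXiv version). That assertion is too strong.

\begin{example}\label{ex:intro}
Let $\lambda_0:=\delta_0$ and $\lambda_\theta:=(1-\theta)\delta_0+\theta\delta_{1/\theta}$ for $0<\theta\le1$. These laws have bounded support, and $\lambda_\theta\to\lambda_0$ weakly as $\theta\downarrow0$. The mean is $1$ for $\theta>0$ and $0$ for $\theta=0$, so the family is not a w-set for $\psi_k(x)=|x|^k$. It is, however, the union of the two w-sets $\{\lambda_0\}$ and $\{\lambda_\theta:\theta>0\}$. \eoe
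\end{example}

Our main result, Theorem \ref{thm:main}, says that such a splitting is always possible for the \emph{tame} models of Definition \ref{def:tame}. With $d$ parameters, $d+1$ pieces suffice. The same pieces work for all nondecreasing gauge functions of the norm that the model integrates. One piece is open in the model, and the others lie in a model with fewer parameters. The parametrization need not be continuous or identifiable, and the parameter set need not be compact. The number $d+1$ cannot be lowered (Example \ref{ex:sharp}). Without tameness, even countably many pieces may not suffice for a continuous one-parameter family (Example \ref{ex:lusin}).

The proof uses the o-minimal structure $\Rae$. Its functions are piecewise monotone, and this is what excludes pathologies. The difficulty is that the structure is not closed under integration, whereas tail probabilities, normalizing constants and marginal densities are integrals. Theorem \ref{thm:int} removes this difficulty by showing that it is closed under integration of nonnegative functions up to an arbitrarily small \emph{relative} error.

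Here is the closest earlier work on that point. Integrals of globally subanalytic functions, and of their products with logarithms of such functions, are described exactly in \cite{CLR,CM}. These classes contain neither exponential tails nor variable exponents. Kaiser proved that the set of parameters for which an integral is finite is definable, for one variable in any o-minimal structure \cite{Kaiser05} and for several variables in polynomially bounded structures \cite{Kaiser12}. Karpinski and Macintyre \cite{KM} approximate volumes of bounded sets with a small additive error, which gives no control of tails. We know of no earlier proof of Theorem \ref{thm:int}. Our argument adapts Rosenlicht's asymptotic integration in Hardy fields of finite rank \cite{Rosenlicht} to families of functions. It bounds the rank by the valuation inequality, as was done for single germs in \cite{LMS}.

Section \ref{sec:main} states the general results, and Section \ref{sec:ex} gives examples. Section \ref{sec:appl} treats maximum likelihood estimators and risk functionals. The longer proofs are in Sections \ref{sec:proofs} and \ref{sec:rest}.

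\section{Tame models and their w-sets}\label{sec:main}

Throughout, \emph{definable} means definable with real parameters in $\Rae$. A set or function is definable if it can be described by a finite formula that uses real constants, $+$, $\cdot$, $<$, $\exp$, restrictions of analytic functions to compact cubes, logical connectives, and quantifiers over real numbers. For instance, $\log x$, $x^y$, $\arctan x$ and the sine on a bounded interval are definable. So are compositions, derivatives and suprema of definable functions.

The structure $\Rae$ is o-minimal \cite{DMM}, which means that every definable subset of $\R$ is a finite union of points and intervals. We use the standard consequences in \cite{vdD} freely, in particular $C^1$ cell decomposition, dimension theory and definable choice. A definable set is Lebesgue null if and only if it has empty interior.

\begin{definition}\label{def:tame}
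A set $M=\{\mu_\theta:\theta\in\Theta\}\subseteq\cM_1$ is a \emph{tame model of dimension at most $d$} if $\Theta$ is a definable set with $\dim\Theta\le d$ and
\begin{equation}\label{eq:tame}
\mu_\theta[B]=\frac{\int_{\R^q}\eins_B(g(\theta,z))\,u(\theta,z)\,dz}{\int_{\R^q}u(\theta,z)\,dz}\qquad\text{for all Borel sets }B,
\end{equation}
where $u:\Theta\times\R^q\to[0,\infty)$ and $g:\Theta\times\R^q\to\R^p$ are definable and the denominator is positive and finite for each $\theta$.
\end{definition}

Thus an observation is a definable function of a latent vector whose density is definable up to normalization. We measure the size of an observation by a definable function $\omega:\R^p\to[0,\infty)$, the main case being $\omega(x)=\|x\|$. A set $N\subseteq\cM_1$ is \emph{$\omega$-dominated} by a law $\nu$ if there are constants $C$ and $t_0$ such that
\begin{equation}\label{eq:dom}
\mu[\omega>t]\le C\,\nu[\omega>t]\qquad\text{for all }\mu\in N\text{ and }t\ge t_0.
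\end{equation}

\begin{theorem}\label{thm:main}
Let $M$ be a tame model of dimension at most $d$, and let $\omega:\R^p\to[0,\infty)$ be definable. Then there are sets
\[
M=F_d\supseteq F_{d-1}\supseteq\dots\supseteq F_0\supseteq F_{-1}=\emptyset,
\]
weakly closed in $M$, with the following properties for $l=0,\dots,d$.
\begin{itemize}
\item[{\rm(a)}] $F_l$ is contained in a tame model of dimension at most $l$.
\item[{\rm(b)}] Every point of $S_l:=F_l\setminus F_{l-1}$ has a weak neighborhood in $F_l$ that is $\omega$-dominated by a member of $M$.
\end{itemize}
If weak convergence $\mu_{\theta_j}\to\mu_\theta$ always implies $\theta_j\to\theta$, one can take $F_l=\{\mu_\theta:\theta\in\Theta_l\}$ with definable sets $\Theta_l\subseteq\Theta$ of dimension at most $l$.
\end{theorem}

We call $S_0,\dots,S_d$ the \emph{pieces} of $M$. Since the dominating law belongs to $M$, a moment condition that holds at each single law of $M$ holds locally uniformly on the pieces. To make this precise, call a gauge function \emph{$\omega$-monotone} if it equals $\Psi\circ\omega$ for a continuous nondecreasing $\Psi:[0,\infty)\to[0,\infty)$. The function $\Psi$ need not be definable.

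\begin{corollary}\label{cor:main}
In the setting of Theorem \ref{thm:main} the following assertions hold.
\begin{itemize}
\item[{\rm(i)}] If $(\psi_k)$ is any sequence of $\omega$-monotone gauge functions with $M\subseteq\cM_1^{(\psi_k)}$, then every piece is a w-set in $\cM_1^{(\psi_k)}$.
\item[{\rm(ii)}] Let $T$ be a statistical functional. Suppose that every $\nu\in M$ lies in some $\cM_1^{(\psi_k)}$ on which $T$ is defined and $(\psi_k)$-weakly continuous, where the $\psi_k$ are $\omega$-monotone and may depend on $\nu$. Then the plug-in estimators are robust on every piece, and $M$-robust at every point of $S_d$.
\end{itemize}
\end{corollary}

\begin{proof}
Suppose that $N$ satisfies \eqref{eq:dom} and that $\nu$ integrates $\psi=\Psi\circ\omega$. For $b\ge\Psi(t_0)$, the set $\{\psi>b\}$ is empty or equals $\{\omega>t\}$ for some $t\ge t_0$. Hence, for $a\ge\Psi(t_0)$ and $\mu\in N$,
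\[
\int\psi\eins_{\{\psi\ge2a\}}\,d\mu\le2\int(\psi-a)^+\,d\mu\le2C\int(\psi-a)^+\,d\nu .
\]
The right-hand side tends to $0$ as $a\to\infty$. So (i) follows from (I). For (ii), choose the gauge functions that belong to the dominating law in part (b) of the theorem. The dominated neighborhood is a w-set for them, and (II) applies.
\end{proof}

The proof shows that the set of \emph{all} laws satisfying \eqref{eq:dom} is a w-set. So the estimators in (ii) also tolerate deviations out of the model that respect this tail bound.

The next two theorems are the ingredients of Theorem \ref{thm:main}. Call a function $f$ with values in $[0,\infty]$ \emph{almost definable} if for every $\eps>0$ there is a definable function $U$ with values in $[0,\infty]$ such that $U\le f\le(1+\eps)U$ everywhere. Sums, products and well-defined quotients of almost definable functions are almost definable.

\begin{theorem}\label{thm:int}
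If $u:\R^m\times\R^q\to[0,\infty]$ is almost definable, then so is $y\mapsto\int_{\R^q}u(y,z)\,dz$. In particular, the set of all $y$ for which this integral is finite is definable.
\end{theorem}

The factor $1+\eps$ cannot be dispensed with, because the gamma function is not definable \cite{DMM97}.

\begin{theorem}\label{thm:closure}
Let $M$ be a tame model of dimension at most $d$, where $d\ge1$. Then the weak closure of $M$ in $\cM_1$ is the union of $M$ and a tame model of dimension at most $d-1$. In particular it is tame.
\end{theorem}

For a single definable gauge function, one can decide along curves whether any splitting is needed.

\begin{proposition}\label{prop:curve}
Let $\psi$ be a definable gauge function and $M\subseteq\cM_1^\psi$ a tame model. Then $M$ is a w-set if and only if $\int\psi\,d\mu_{\theta(\tau)}\to\int\psi\,d\mu$ as $\tau\downarrow0$ for every definable map $\theta(\cdot):(0,1)\to\Theta$ along which $\mu_{\theta(\tau)}$ converges weakly to some $\mu\in M$.
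\end{proposition}

\section{Examples of tame models}\label{sec:ex}

\subsection{Parametric classes of distributions}

\begin{example}
The normal, Pareto, Gamma and Gumbel families of \cite[Section 3.1]{KSZ} are tame. So are the beta, Weibull, Student and generalized extreme value families, with all shape parameters free. In each case take $g(\theta,z)=z$ and let $u$ be the density without its normalizing constant. Degenerate normal laws are included as affine images of a standard normal vector.

More generally, every exponential family on $\R^p$ with a definable statistic and a definable carrier density is tame on its full natural parameter space. That space is definable by Theorem \ref{thm:int}. \eoe
\end{example}

\begin{example}
Products of tame models are tame. So are their images under definable maps, which may depend on further parameters. Convolutions and finite mixtures are therefore tame; for a mixture, an independent uniform variable selects the component. Further examples are the generalized hyperbolic laws, nonlinear factor models with a definable link, and the stable laws, by their representation in \cite{CMS}. No closed form of the density is needed. On the other hand, laws with infinitely many atoms, such as the Poisson laws, are not covered. \eoe
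\end{example}

\subsection{Sharpness}

\begin{example}\label{ex:sharp}
With $\lambda_\theta$ from Example \ref{ex:intro}, let $\mu_\theta:=\frac1d\sum_{l=1}^d\lambda_{\theta_l}$ for $\theta\in[0,1]^d$. This model is tame, and $\theta\mapsto\mu_\theta$ is weakly continuous. The mean of $\mu_\theta$ is $c(\theta)/d$, where $c(\theta)$ is the number of positive coordinates of $\theta$.

Suppose that the model is covered by w-sets for $\psi(x)=|x|$. Then $c$ is locally constant on the preimage of each of them. Let $A_0$ be a preimage that contains $0$, and let $O_0$ be an open neighborhood of $0$ with $c=0$ on $A_0\cap O_0$. Choose a point of $O_0$ with $c=1$. It lies in a preimage $A_1\ne A_0$, and it has an open neighborhood $O_1\subseteq O_0$ with $c=1$ on $A_1\cap O_1$. Next choose a point of $O_1$ with $c=2$, and so on. We obtain $d+1$ distinct sets $A_0,\dots,A_d$. Hence the model is not a union of $d$ w-sets. \eoe
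\end{example}

\begin{example}\label{ex:lusin}
There is a lower semicontinuous function $c:[0,1]\to[0,1]$ such that $[0,1]$ is not a countable union of sets on which the restriction of $c$ is continuous. This goes back to Adyan and Novikov; see \cite{MP}. Write $c=\sum_{j\ge1}c_j$ with continuous $c_j\ge0$. Let $\mu_\theta$ put mass $2^{-j}c_j(\theta)$ at $2^j$ for each $j$, and the remaining mass at $0$. Then $\theta\mapsto\mu_\theta$ is continuous in total variation, and $\mu_\theta$ has mean $c(\theta)$. So this family, which is not tame, is not a countable union of w-sets for $\psi(x)=|x|$. \eoe
\end{example}

\section{Applications to estimators}\label{sec:appl}

\subsection{Maximum likelihood estimators}

Let $M$ be a tame model with finite Lebesgue densities $f_\theta$ such that $(\theta,x)\mapsto f_\theta(x)$ is almost definable. By Theorem \ref{thm:int}, this covers all finite densities of the form
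\[
f_\theta(x)=\frac{\int u(\theta,x,z)\,dz}{\iint u(\theta,x',z)\,dz\,dx'}
\]
with a definable $u\ge0$, and finite mixtures of them. Put $L_n(\theta):=\prod_{i=1}^nf_\theta(x_i)$. We assume that there is some $k\in\N$ with
\begin{equation}\label{eq:wald}
\int\Big(\log(1+\|x_1\|)+\log^+\sup_{\vartheta\in\Theta}L_k(\vartheta)\Big)\,d\mu_\theta^{\otimes k}<\infty\qquad\text{for each }\theta\in\Theta .
\end{equation}
Conditions of this type are used to prove consistency at a single $\theta$; see \cite{Wald} for $k=1$ and \cite{KW,Perlman} for general $k$. No uniformity in $\theta$ is required.

Let $\widehat\theta_n$ be measurable estimators with $L_n(\widehat\theta_n)\ge\frac12\sup_\vartheta L_n(\vartheta)$, almost surely under every law in $M$, for all $n$ from some $n_0$ on. Exact maximum likelihood estimators are a special case. As the parameter need not be identifiable, we consider the fitted law $\widehat T_n:=\mu_{\widehat\theta_n}$. It takes values in the space of absolutely continuous laws with the Hellinger metric $h$, where $h^2(\mu_\vartheta,\mu_\theta)=1-\int\sqrt{f_\vartheta f_\theta}\,dx$.

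\begin{theorem}\label{thm:mle}
Let $M$ be a tame model of dimension at most $d$ with finite, almost definable densities that satisfy \eqref{eq:wald}. Then $M$ is the union of $d+1$ sets, on each of which $(\widehat T_n)$ is locally uniformly consistent and robust. Moreover, $(\widehat T_n)$ is $M$-robust outside a weakly closed subset of $M$ that is contained in a tame model of dimension less than $d$.
\end{theorem}

In contrast to \cite[Theorem 4.3]{KSZ}, the log-likelihood need not be concave, and the densities need not be positive or continuous.

\begin{example}
Condition \eqref{eq:wald} holds with $k=1$ if the densities are uniformly bounded and each law has a logarithmic moment.

It also holds for $f_\theta(x)=\sigma^{-1}\varphi_a((x-b)/\sigma)$ with unrestricted $b\in\R$ and $\sigma>0$, provided that $\varphi_a(z)\le C(1+|z|)^{-1-\delta}$ for some $\delta>0$, uniformly in the shape parameter $a$. Indeed, take $k\ge1+1/\delta$ and let $\Delta$ be the least distance between two of the points $x_1,\dots,x_k$. At most one of these points is closer than $\Delta/2$ to $b$. So $L_k\le(2C/\Delta)^k$, and $\log^+(1/\Delta)$ is integrable. \eoe
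\end{example}

The splitting in Theorem \ref{thm:mle} cannot be avoided. A maximum likelihood estimator may fail to be robust on its own parametric domain, even if the densities are uniformly bounded.

\begin{example}
Let $f_\theta=(1-w)\eins_{[0,1]}+(w/\sigma)\eins_{[b,b+\sigma]}$ with $b\ge2$. We allow two types of parameters: $\sigma=b$ and $0\le w\le\frac12$, or $\sigma=1$ and $w=\frac12$. The likelihood attains its maximum, and Theorem \ref{thm:mle} applies. Under the uniform law $\mu$ on $[0,1]$, the fitted law of an exact maximizer is $\mu$.

Let $\nu_n$ be the law with $w=1/n$ and $b=\sigma=e^n$, so that $\nu_n\to\mu$. With probability tending to $1/e$, a sample of size $n$ from $\nu_n$ has exactly one point outside $[0,1]$. In that case the likelihood is at most $e^{-n}$ for the first type, while the second type achieves $2^{-n}$. The fitted law then gives mass $\frac12$ to $[0,1]$. Hence the estimator is not $M$-robust at $\mu$. \eoe
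\end{example}

\subsection{Risk functionals}

Let $p=1$, and let $\Psi$ be a finite Young function. On an atomless probability space, the Orlicz heart $H^\Psi$ consists of all $X$ with $\ex[\Psi(c|X|)]<\infty$ for every $c>0$. The set $\cM(H^\Psi)$ of their laws is $\cM_1^{(\psi_k)}$ for $\psi_k=\Psi(k|\cdot|)$. By \cite[Theorem 4.16]{KSZ}, every law-invariant convex risk measure $\rho:H^\Psi\to\R$ induces a $(\psi_k)$-weakly continuous functional on this set. Corollary \ref{cor:main} with $\omega=|\cdot|$ therefore gives the following.

\begin{corollary}\label{cor:risk}
Every tame model $M$ on $\R$ of dimension at most $d$ has a partition into at most $d+1$ sets with the following property. For every finite Young function $\Psi$ with $M\subseteq\cM(H^\Psi)$ and every law-invariant convex risk measure $\rho:H^\Psi\to\R$, the empirical estimators of $\rho$ are robust on each set of the partition.
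\end{corollary}

\begin{example}
Consider finitely many risks with Pareto, Weibull or generalized extreme value marginals, joined by a copula from a family with a definable density, such as the Clayton family with positive parameter. Aggregate them by their sum, their maximum or a stop-loss contract. The laws of the aggregate form a tame model, so Corollary \ref{cor:risk} applies. This complements the aggregation robustness of \cite[Section 4.2.4]{KSZ}. There the copula is arbitrary and the marginals are fixed. Here the copula is parametric and the marginals may vary as well. \eoe
\end{example}

\section{Proofs of results from Section \ref{sec:main}}\label{sec:proofs}

Let $\R_{\rm an}$ be the real field with the restricted analytic functions, but without the global exponential. An element of an elementary extension of $\Rae$ is \emph{finite} if its absolute value is bounded by a natural number, and \emph{infinite} otherwise. We need three published results beyond \cite{vdD}.
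\begin{itemize}
\item[(A)] Every definable function is given, on the parts of a finite definable partition of its domain, by compositions of $\R_{\rm an}$-definable functions, $\exp$ and $\log$ \cite[Corollary 4.7]{DMM}.
\item[(B)] (Valuation inequality.) In an elementary extension, let $\LL$ be the $\R_{\rm an}$-definable closure of $\R$ and $N$ further elements. Then the value group of $\LL$ for the natural valuation has rational rank at most $N$; see \cite[Section 3]{DMM} and \cite{vdD97}. That is, for any nonzero $b_0,\dots,b_N\in\LL$ there are integers $m_0,\dots,m_N$, not all zero, such that $\sum_km_k\log|b_k|$ is finite.
\item[(C)] Let $(G_\theta)_{\theta\in\Theta}$ be a uniformly bounded definable family of nonempty compact sets. Then the Hausdorff limits of sequences from this family form a definable family. The limits that are not of the form $G_\theta$ form a definable family with a parameter set of dimension less than $\dim\Theta$ \cite{vdD05,LS}.
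\end{itemize}

\subsection{Proof of Theorem \ref{thm:int}}

We first construct approximate antiderivatives in one variable, uniformly in the parameters.

\begin{lemma}\label{lem:anti}
Let $u:\R^m\times\R\to[0,\infty)$ be definable and $\eps>0$. For a definable $V:\R^m\times\R\to\R$, let $D_V$ be the set of all $(y,t)$ at which $\partial_tV$ exists and
\[
\partial_tV(y,t)\le u(y,t)\le(1+\eps)\,\partial_tV(y,t).
\]
Then $\{u>0\}$ is covered by finitely many sets $D_V$ and finitely many graphs of definable functions $\R^m\to\R$.
\end{lemma}

\begin{proof}
Suppose not. By the compactness theorem, some elementary extension of $\Rae$ contains a point $(y,t)$ with $u(y,t)>0$ that lies in none of the sets $D_V$ and on none of the graphs. Let $\K$ be the field of all values $c(y)$, and $\F$ the field of all values $V(y,t)$, of definable functions. Then $t\notin\K$.

By o-minimality, a $\K$-definable subset of the line that contains an element $s\notin\K$ contains an open interval around $s$ with endpoints in $\K\cup\{\pm\infty\}$. Hence $\K$-definable functions are $C^1$ near $t$, and two of them that agree at $t$ agree near $t$. So
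\[
\partial\big(V(y,t)\big):=\partial_tV(y,t)
\]
is a well-defined derivation on $\F$. It obeys the chain rule, and its kernel is $\K$. From now on $u$ stands for the element $u(y,t)\in\F$.

We claim that there is some $v\in\F\setminus\K$ for which $\log|u/\partial v|$ is finite. A suitable real multiple of $v$ then satisfies $1<u/\partial v<1+\eps$. This puts $(y,t)$ into some $D_V$, which is the desired contradiction. We prove the claim in three steps.

\emph{Step 1: a differential subfield of finite rank.} By (A) there is a list $z_1,\dots,z_N\in\F$ that begins with the coordinates of $(y,t)$ and has the following properties. If $\LL_i$ denotes the $\R_{\rm an}$-definable closure of $\R\cup\{z_1,\dots,z_i\}$, then each later $z_i$ is the exponential or the logarithm of an element of $\LL_{i-1}$, and $u\in\LL:=\LL_N$.

We show by induction that $\partial\LL_i\subseteq\LL_i$. First, $\partial z_i\in\LL_i$. This is clear for the coordinates of $(y,t)$, and otherwise it follows from $\partial e^a=e^a\partial a$ or $\partial\log a=\partial a/a$. Next let $z$ be a maximal subfamily of $z_1,\dots,z_i$ that is independent for $\R_{\rm an}$-definable closure. Every element of $\LL_i$ has the form $G(z)$ with $G$ definable in $\R_{\rm an}$, and $G$ is $C^1$ near $z$ by independence. Thus $\partial(G(z))=\nabla G(z)\cdot\partial z\in\LL_i$.

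\emph{Step 2: a mean value estimate.} Call $s\in\F$ \emph{remote} if $s-c$ is infinite for every $c\in\K$. Then
\begin{equation}\label{eq:mvt}
|\partial b|\le|\partial s|\qquad\text{whenever $s$ is remote, $b\in\F$ and $|b|\le1$}.
\end{equation}
Indeed, $s\notin\K$, so by the exchange property $b=G(s)$ for a $\K$-definable function $G$, and $\partial b=G'(s)\,\partial s$. If $|G'(s)|>1$, then $|G|\le1$ and $|G'|>1$ on an interval around $s$ with endpoints in $\K\cup\{\pm\infty\}$. Since $s$ is remote, this interval contains $[s,s+3]$. That contradicts the mean value theorem.

\emph{Step 3: an iteration.} Put $a_0:=u$. Given $a_k\ne0$, put $s_k:=\log|a_k|$. If $s_k$ is remote, then $\partial s_k\ne0$, and we continue with
\[
a_{k+1}:=\frac{u}{\partial s_k}=\frac{u\,a_k}{\partial a_k}.
\]
By Step 1, all $a_k$ lie in $\LL$.

Suppose that we reach an $s_k$ that is not remote, and choose $c\in\K$ such that $s_k-c$ is finite. Put $v:=e^ct$ if $k=0$, and $v:=e^cs_{k-1}$ if $k\ge1$. Then $u/\partial v=a_ke^{-c}$, and the claim holds.

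So assume that all $s_k$ are remote, and put $r_k:=s_k-s_{k+1}=\log|\partial a_k/u|$. If some $r_k$ is finite, the claim holds with $v:=a_k$. It remains to exclude the case in which every $r_k$ is infinite. For $j\in\N$, apply \eqref{eq:mvt} to $b=\exp(-|r_k|/j)$, once with $s=s_k$ and once with $s=s_{k+1}$. This gives
\[
|\partial s_k-\partial s_{k+1}|=|\partial r_k|\le j\,e^{|r_k|/j}\min\{|\partial s_k|,|\partial s_{k+1}|\}.
\]
The definitions of $a_{k+1}$ and $a_{k+2}$ show that $r_{k+1}=\log|\partial s_{k+1}/\partial s_k|$. Therefore
\[
|r_{k+1}|\le\log\big(1+je^{|r_k|/j}\big)\le\log(1+j)+\frac{|r_k|}{j}\le\frac{2|r_k|}{j}\qquad\text{for all }j\in\N.
\]
So each $r_{k+1}/r_k$ is infinitesimal. In a nontrivial integer combination of $r_0,\dots,r_N$ the first nonzero term thus dominates, and the combination is infinite. As $r_k=\log|a_k/a_{k+1}|$ with $a_k/a_{k+1}\in\LL$, this contradicts (B).
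\end{proof}

The next lemma gives Theorem \ref{thm:int} together with a change of variables that we need later.

\begin{lemma}\label{lem:normal}
Let $u:\R^m\times\R^q\to[0,\infty]$ be definable and $\eps>0$. Then there are definable maps
\[
U:\R^m\to[0,\infty],\qquad Z:\R^m\times(0,1)^q\to\R^q,\qquad\kappa:\R^m\times(0,1)^q\to[1,(1+\eps)^q]
\]
such that $U(y)\le\int u(y,z)\,dz\le(1+\eps)^qU(y)$ for all $y$. Whenever $U(y)<\infty$, the measure $u(y,z)\,dz$ is the image of $U(y)\kappa(y,s)\,ds$ under $Z(y,\cdot)$.
\end{lemma}

\begin{proof}
If $\{z:u(y,z)=\infty\}$ has interior points, put $U(y):=\infty$. For all other $y$ this set is null. We may therefore assume that $u$ is finite. Wherever $Z$ and $\kappa$ are not specified below, we set them equal to $0$ and $1$.

Let $q=1$. Take a $C^1$ cell decomposition that is compatible with $\{u>0\}$ and with the finitely many sets $D_V$ and functions $V$ from Lemma \ref{lem:anti}. Each cell in $\{u>0\}$ whose fibers over $\R^m$ are intervals lies in some $D_V$. Put $u^\flat:=\partial_tV$ on such a cell, and $u^\flat:=0$ on all other cells. For each $y$ we then have $u^\flat\le u\le(1+\eps)u^\flat$, except at finitely many $t$.

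The function $W(y,t):=\int_{-\infty}^tu^\flat(y,t')\,dt'$ is a finite sum of differences of one-sided limits of the functions $V$. So it is definable, and so is $U(y):=W(y,\infty)$. If $0<U(y)<\infty$, put
\[
Z(y,s):=\inf\{t:W(y,t)\ge sU(y)\}.
\]
This quantile function maps $U(y)\,ds$ to $u^\flat(y,t)\,dt$. It remains to let $\kappa(y,s)$ be the value of $u/u^\flat$ at $(y,Z(y,s))$ whenever $u^\flat$ is positive there.

For $q\ge2$ write $z=(z',t)$. Apply the case $q=1$ with parameter $(y,z')$ to obtain $U_1,Z_1,\kappa_1$. Apply the induction hypothesis to $U_1$ to obtain $U,Z',\kappa'$. For $s=(s',s_q)$ and $z':=Z'(y,s')$, put
\[
Z(y,s):=\big(z',Z_1(y,z',s_q)\big),\qquad\kappa(y,s):=\kappa'(y,s')\,\kappa_1(y,z',s_q).
\]
The assertions follow from Tonelli's theorem.
\end{proof}

To obtain Theorem \ref{thm:int}, approximate the integrand by a definable function up to a factor $1+\eps$ and apply Lemma \ref{lem:normal}. \hfill$\Box$

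\subsection{Proof of Theorem \ref{thm:closure}}\label{sec:closure}

The following estimate is standard and goes back to Vitushkin; see \cite{YC}. We include its short proof.

\begin{lemma}\label{lem:grid}
For each definable family $(A_y)$ of subsets of $\R^q$ there is a constant $C$ with the following property. If a cube is divided into $m^q$ congruent closed subcubes, then for every $y$ at most $Cm^{q-1}$ of them meet both $A_y$ and its complement.
\end{lemma}

\begin{proof}
Such a subcube meets the boundary $Y$ of $A_y$, which is closed and null. At the cost of a constant factor, we may translate the grid so that no vertex lies in $Y$. In each subcube that meets $Y$, choose a face of least dimension that meets $Y$. Its dimension is positive, and its relative boundary misses $Y$. So its relative interior contains a connected component of the intersection of $Y$ with the affine hull of the face. There are $O(m^{q-1})$ such affine hulls. The number of components for each of them is uniformly bounded by o-minimality, and a face belongs to at most $2^q$ subcubes.
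\end{proof}

Let $M$ be a tame model of dimension at most $d$. By Lemma \ref{lem:normal} we may assume that $\mu_\theta$ is the image under $g(\theta,\cdot)$ of the probability measure on $(0,1)^q$ with density proportional to $\kappa(\theta,\cdot)$, where $1\le\kappa\le2$. Let $\beta:\R^p\to(-1,1)^p$ apply $x\mapsto x/(1+|x|)$ to each coordinate, and fix a definable function $r:\Theta\to[0,1]$. Let $G_\theta$ be the closure of the graph of
\[
\varphi_\theta(s):=\big(\beta(g(\theta,s)),\ \kappa(\theta,s),\ r(\theta)\big),\qquad s\in(0,1)^q.
\]
These compact sets form a uniformly bounded definable family. In particular, every sequence of them has a subsequence that converges in the Hausdorff metric.

\begin{lemma}\label{lem:limit}
Suppose that $G_{\theta_j}\to G$. Then for almost every $s\in(0,1)^q$ the fiber of $G$ over $s$ is a single point $(\gamma_G(s),\kappa_G(s),r_G)$. The sequence $(\mu_{\theta_j})$ converges weakly in $\cM_1$ if and only if $\gamma_G\in(-1,1)^p$ almost everywhere. In that case its limit is the image $\mu_G$ under $\beta^{-1}\circ\gamma_G$ of the probability measure with density proportional to $\kappa_G$.
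\end{lemma}

\begin{proof}
The fibers of $G$ are nonempty, and $G$ is definable by (C). Suppose that the set of $s$ whose fiber has more than one point is not null. Then, for some coordinate $i$, the minimum and the maximum of this coordinate over the fiber are continuous and distinct on an open set. So there are a cube $Q$ and a number $c$ that lies strictly between them throughout $Q$.

Divide $Q$ into $m^q$ subcubes, and approximate the points of $G$ above their centers by points of the graph of $\varphi_{\theta_j}$. For large $j$, the $i$-th coordinate of $\varphi_{\theta_j}$ takes values above $c$ and values below $c$ in every subcube. For large $m$ this contradicts Lemma \ref{lem:grid}.

Hence almost all fibers are single points. If the fiber over $s$ is a single point, then $\varphi_{\theta_j}(s)$ converges to it. By bounded convergence, $\mu_{\theta_j}\circ\beta^{-1}$ converges weakly on $[-1,1]^p$ to the image of $\kappa_G(s)\,ds/\int\kappa_G$ under $\gamma_G$. The remaining assertions follow because $\beta$ is a homeomorphism onto the open cube.
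\end{proof}

Call a limit $G$ \emph{proper} if $\gamma_G\in(-1,1)^p$ almost everywhere. This says that a certain definable set has empty interior, so it is a definable condition on the parameter of $G$. The functions $\gamma_G$ and $\kappa_G$ are definable jointly in this parameter and in $s$. Thus a definable family of proper limits with a parameter set of dimension at most $l$ gives a tame model $\{\mu_G\}$ of dimension at most $l$. Constant sequences show that $\mu_{G_\theta}=\mu_\theta$.

By Lemma \ref{lem:limit}, the weak closure of $M$ is the set of all $\mu_G$ with $G$ proper. By (C), the proper limits that are not of the form $G_\theta$ give a tame model of dimension at most $d-1$. This proves Theorem \ref{thm:closure}. \hfill$\Box$

\medskip
The last coordinate of $\varphi_\theta$ was included to obtain the following refinement. It also covers limits that happen to lie in $M$.

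\begin{lemma}\label{lem:boundary}
Suppose that $\dim\{r=0\}<d$. Then the weak limits of all sequences $(\mu_{\theta_j})$ with $r(\theta_j)\to0$ lie in one tame model of dimension at most $d-1$.
\end{lemma}

\begin{proof}
Such a limit is $\mu_G$ for a proper $G$ with $r_G=0$. Either $G=G_\theta$ with $r(\theta)=0$, or $G$ is not a member of the family $(G_\theta)$. Both kinds of limits are parametrized by definable sets of dimension less than $d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We use induction on $d$. If $d=0$, then $M$ is finite and the assertion is trivial. Let $d\ge1$. After a definable change of coordinates, we may assume that $\Theta$ is bounded. Applying Theorem \ref{thm:int} to the numerator and the denominator in \eqref{eq:tame}, we obtain a definable function $H$ with
\begin{equation}\label{eq:tail}
H(\theta,t)\le\mu_\theta[\omega>t]\le2H(\theta,t)\qquad\text{for all }\theta\in\Theta,\ t\in\R.
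\end{equation}

\emph{Step 1: domination near most parameters.} Up to a definable set of dimension less than $d$, the set $\Theta$ is a finite disjoint union of relatively open definable sets, each of which is definably homeomorphic to an open set $O\subseteq\R^d$. In each of these charts, decompose $O\times\R$ into cells such that on every open cell $H$ is $C^1$ and each $\partial H/\partial\theta_i$ has constant sign. Let $\Theta^\circ\subseteq\Theta$ be the union of the open base cells over all charts. This set is definable, locally compact and open in $\Theta$, and $\dim(\Theta\setminus\Theta^\circ)<d$.

Let $B$ be a compact box in one of these base cells. The highest cell above the base cell has the form $\{t>\tau(\theta)\}$, where $\tau$ is continuous or identically $-\infty$. So it contains $B\times[t_0,\infty)$ for some $t_0$. On this product $H$ is monotone in each $\theta_i$, in a direction that does not depend on the point. Hence there is a corner $\theta^+$ of $B$ with
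\[
H(\theta,t)\le H(\theta^+,t)\qquad\text{for all }\theta\in B,\ t\ge t_0.
\]
A compact set $K\subseteq\Theta^\circ$ is covered by finitely many such boxes. By o-minimality, one of the corresponding functions $H(\theta^+,\cdot)$ is the largest for all large $t$. In view of \eqref{eq:tail}, the set $\{\mu_\theta:\theta\in K\}$ is therefore $\omega$-dominated by a member of $M$.

\emph{Step 2: the open piece.} As $\Theta^\circ$ is locally compact and open in $\Theta$, it is open in the compact closure $\overline\Theta$. Put $r(\theta):=\min\{1,\operatorname{dist}(\theta,\overline\Theta\setminus\Theta^\circ)\}$ for $\theta\in\Theta$. Then $\{r=0\}=\Theta\setminus\Theta^\circ$, and $\{r\ge\delta\}$ is a compact subset of $\Theta^\circ$ for each $\delta>0$. Let
\[
F_{d-1}:=M\cap\bigcap_{\delta>0}\overline{\{\mu_\theta:r(\theta)<\delta\}},
\]
where the bar denotes weak closure. This set is closed in $M$. Each $\mu\in M\setminus F_{d-1}$ has a neighborhood in $M$ that is contained in $\{\mu_\theta:r(\theta)\ge\delta\}$ for some $\delta>0$. By Step 1, assertion (b) holds for $l=d$.

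\emph{Step 3: the other pieces.} By Lemma \ref{lem:boundary}, $F_{d-1}$ lies in a tame model $\{\nu_\eta:\eta\in\Xi\}$ with $\dim\Xi\le d-1$. This model may contain laws with heavier tails than all members of $M$, and we discard them. Choose a definable $\widetilde H$ that satisfies the analogue of \eqref{eq:tail} for $(\nu_\eta)$. Let $\Xi'$ be the set of all $\eta$ for which there are $\theta\in\Theta$, $C$ and $t_0$ with
\[
\widetilde H(\eta,t)\le C\,H(\theta,t)\qquad\text{for all }t\ge t_0.
\]
The set $\Xi'$ is definable, so $M':=\{\nu_\eta:\eta\in\Xi'\}$ is tame of dimension at most $d-1$. It consists of those $\nu_\eta$ that are $\omega$-dominated by a member of $M$. In particular $F_{d-1}\subseteq M'$.

The induction hypothesis gives sets $M'=F'_{d-1}\supseteq\dots\supseteq F'_{-1}=\emptyset$. Put $F_l:=F_{d-1}\cap F'_l$ for $l<d-1$. These sets are closed in $M$ and satisfy (a). For $l\le d-1$, a point of $F_l\setminus F_{l-1}$ belongs to $F'_l\setminus F'_{l-1}$. So it has a neighborhood in $F'_l$, and hence in $F_l$, that is $\omega$-dominated by a member of $M'$. That member is in turn $\omega$-dominated by a member of $M$. This proves (b).

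Finally, suppose that weak convergence in $M$ implies convergence of the parameters. Then the image of $\Theta_{d-1}:=\Theta\setminus\Theta^\circ$ is closed in $M$, and Step 1 alone gives (b) at all other points. The last assertion of the theorem follows by induction, applied to the submodel with parameter set $\Theta_{d-1}$. \hfill$\Box$

\section{Remaining proofs}\label{sec:rest}

\subsection{Proof of Proposition \ref{prop:curve}}

The condition is clearly necessary. Conversely, suppose that $M$ is not a w-set. The map $\nu\mapsto\int\psi\,d\nu$ is weakly lower semicontinuous. So there are a weakly convergent sequence $\mu_{\theta_j}\to\mu\in M$ and numbers $c>\int\psi\,d\mu$ and $\eps>0$ with $\int\psi\,d\mu_{\theta_j}\ge(1+\eps)c$ for all $j$. By Theorem \ref{thm:int} there is a definable $U$ with $U(\theta)\le\int\psi\,d\mu_\theta\le(1+\eps)U(\theta)$. Then $U(\theta_j)\ge c$.

Consider the sets $G_\theta$ of Section \ref{sec:closure} with $r\equiv1$. Along a subsequence, $G_{\theta_j}$ converges to a set $G$, which is definable by (C). For each $\tau\in(0,1)$ there is thus some $\theta$ with $U(\theta)\ge c$ for which $G_\theta$ is within Hausdorff distance $\tau$ of $G$. By definable choice we can select such a parameter $\theta(\tau)$ definably. Lemma \ref{lem:limit} gives $\mu_{\theta(\tau)}\to\mu_G=\mu$ as $\tau\downarrow0$, whereas $\int\psi\,d\mu_{\theta(\tau)}\ge c$. \hfill$\Box$

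\subsection{Proof of Theorem \ref{thm:mle}}

Small sample sizes are handled by the following lemma. Its proof uses the idea of a uniformity class from \cite{BT}.

\begin{lemma}\label{lem:tv}
If the densities are almost definable, then weak convergence $\mu_{\theta_j}\to\mu_\theta$ implies convergence in total variation.
\end{lemma}

\begin{proof}
Choose a definable family $U_\vartheta$ with $U_\vartheta\le f_\vartheta\le(1+\eps)U_\vartheta$, and put $A_j:=\{U_{\theta_j}>U_\theta\}$. Then
\[
\int(f_{\theta_j}-f_\theta)^+\,dx\le\int_{A_j}(U_{\theta_j}-U_\theta)\,dx+\eps\le\mu_{\theta_j}[A_j]-\mu_\theta[A_j]+2\eps.
\]
Take a cube $Q$ with $\mu_\theta[Q]>1-\eps$ and divide it into $m^p$ subcubes. Let $A_j^+$ be the union of the subcubes that meet $A_j$. By Lemma \ref{lem:grid} and absolute continuity, we can fix $m$ such that $\mu_\theta[A_j^+\setminus A_j]\le\eps$ for all $j$. There are only finitely many possible sets $A_j^+$, and these sets and $Q$ are $\mu_\theta$-continuity sets. Hence $\limsup_j(\mu_{\theta_j}[A_j]-\mu_\theta[A_j])\le2\eps$. Since $\eps$ was arbitrary, the lemma follows.
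\end{proof}

\emph{Step 1: the pieces.} Let $f_*$ be the probability density proportional to $(1+\|x\|)^{-p-1}$. Choose a definable family with $U_\vartheta\le f_\vartheta\le2U_\vartheta$, and put
\[
\omega(x_1,\dots,x_k):=\log^+\sup_{\vartheta\in\Theta}\prod_{i=1}^k\frac{U_\vartheta(x_i)}{f_*(x_i)}.
\]
This function is definable. By \eqref{eq:wald} it is integrable under every $\mu_\theta^{\otimes k}$, and we set it equal to $0$ where it is infinite.

The model $\{\mu_\theta^{\otimes k}:\theta\in\Theta\}$ is tame of dimension at most $d$, and $\mu\mapsto\mu^{\otimes k}$ is a homeomorphism of $M$ onto it. Apply Theorem \ref{thm:main} to this model and $\omega$, and carry the resulting sets back to sets $F_l\subseteq M$. They still satisfy (a), because the first marginals of a tame model form a tame model.

Fix $\mu\in F_l\setminus F_{l-1}$. By (b), it has a neighborhood $N$ in $F_l$ with
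\[
\sup_{\nu\in N}\int(\omega-t)^+\,d\nu^{\otimes k}\longrightarrow0\qquad\text{as }t\to\infty.
\]
It suffices to show that $(\widehat T_n)$ is uniformly consistent on $N$ and $N$-robust at $\mu$.

\emph{Step 2: uniform consistency.} Let $\mu_\theta\in N$ be the true law, and put $R_\vartheta:=L_k(\vartheta)/L_k(\theta)$. Almost surely, for all $\vartheta$,
\[
\log R_\vartheta\le Y:=\omega+k\log2+\sum_{i=1}^k\log^+\frac{f_*(x_i)}{f_\theta(x_i)}.
\]
We have $\mu_\theta[\log(f_*/f_\theta)>t]\le e^{-t}$. Together with Step 1, this shows that $\alpha(t):=\sup_{\mu_\theta\in N}\ex[(Y-t)^+]$ tends to $0$ as $t\to\infty$.

Write $[a]_t:=\max\{-t,\min\{a,t\}\}$. Then $\log R_\vartheta\le[\log R_\vartheta]_t+(Y-t)^+$. The inequality $a\le2(e^{a/2}-1)$ and the identity $\ex[\sqrt{R_\vartheta}\,]=(1-h^2(\mu_\vartheta,\mu_\theta))^k$ give
\begin{equation}\label{eq:hell}
\ex\big[[\log R_\vartheta]_t\big]\le-2h^2(\mu_\vartheta,\mu_\theta)+2e^{-t/2}.
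\end{equation}

For fixed $t$, set $[\log R_\vartheta]_t:=0$ where $L_k(\theta)=0$. Since the densities are almost definable, these functions, indexed by $(\vartheta,\theta)$, can be approximated uniformly by bounded definable families. Definable families are VC-subgraph classes \cite[Chapter 5]{vdD}. Hence the uniform law of large numbers \cite[Sections 2.6 and 2.8]{VW} applies. For $m$ independent blocks of $k$ observations, the expected supremum over $\vartheta$ of the absolute difference between the block average of $[\log R_\vartheta]_t$ and its mean is at most a number $\alpha_t(m)$. This number does not depend on $\theta$ and tends to $0$ as $m\to\infty$. The suprema are universally measurable, because all functions involved are jointly Borel.

Take $m=\lfloor n/k\rfloor$. As in \cite{Hoeffding}, the quantity $\frac kn\log(L_n(\vartheta)/L_n(\theta))$ is obtained by averaging $\log R_\vartheta$ over $m$ disjoint blocks and then over all permutations of the sample. With \eqref{eq:hell} we get, almost surely and for all $\vartheta$,
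\[
\frac kn\log\frac{L_n(\vartheta)}{L_n(\theta)}\le-2h^2(\mu_\vartheta,\mu_\theta)+2e^{-t/2}+D_n.
\]
Here $D_n\ge0$ does not depend on $\vartheta$, and $\ex[D_n]\le\alpha(t)+\alpha_t(m)$. At $\vartheta=\widehat\theta_n$ the left-hand side is at least $-\frac kn\log2$. Letting first $n$ and then $t$ tend to infinity, we obtain
\begin{equation}\label{eq:unif}
\sup_{\nu\in N}\int h^2(\widehat T_n,\nu)\,d\pr^\nu\longrightarrow0.
\end{equation}

\emph{Step 3: robustness.} Let $\eps>0$. By \eqref{eq:unif} there is some $n_1$ such that $\pi(\pr^\nu\circ\widehat T_n^{-1},\delta_\nu)\le\eps$ for all $\nu\in N$ and $n\ge n_1$. For these $n$, the Prohorov distance in Definition \ref{def:robust} is at most $2\eps+h(\nu,\mu)$. For $n<n_1$ it is at most $n_1$ times the total variation distance between $\nu$ and $\mu$. By Lemma \ref{lem:tv}, both $h(\nu,\mu)$ and the total variation distance tend to $0$ as $\nu\to\mu$ weakly in $N$. Hence $(\widehat T_n)$ is $N$-robust at $\mu$. \hfill$\Box$

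\end{document}
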